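\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\def\ep{\epsilon}
\def\C{{\mathcal C}}
\def\P{{\mathcal P}}

\begin{document}

\title{Sharp choice of the parameters in the Dynamical Systems Method
for equations with monotone operators
\footnote{Math subject classification: 47H05, 47J06, 65J15, 65J20.
Key words: dynamical systems method, monotone operators, polynomial
operators, stopping time, iteratively regularized Newton method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let (*) $B(u)=f$ be a solvable equation with a monotone operator in a real
Hilbert space. The dynamical systems method approximates its minimal-norm
solution by following the Newton flow for $B(u)+\ep u=f$ up to a time
$t_\ep$, or by making one Newton step for each term of a sequence
$\ep_n\searrow0$. We find necessary and sufficient conditions for $t_\ep$ and
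$\ep_n$ to work for all operators of a given regularity:
1) for smooth $B$ the condition on the time is $e^{-t_\ep}=o(\ep)$, and for
polynomial $B$ of odd degree $m\ge3$ it is $e^{-t_\ep}=o(\ep^{m/(m+1)})$;
2) for $B\in C^{2+\alpha}_{loc}$, $0\le\alpha\le1$, the condition on the
sequence, taken with a large constant factor, is
$\ep_n-\ep_{n+1}=O(\ep_n^{1+1/(1+\alpha)})$;
3) no further regularity weakens the last condition.\\
\hspace*{0.5cm} Thus the classical decay $\ep_n\sim n^{-1}$ is the fastest one
for $C^2_{loc}$, and $\ep_n\sim n^{-2}$ is the fastest one for $C^3_{loc}$,
for $C^\infty_{loc}$, and even for cubic polynomials.
\end{abstract}

\section{Introduction}

This paper deals with the dynamical systems method (DSM), in the form given by
Ramm [1], for the equation
$$
B(u)=f \eqno{(1.1)}
$$
in a real Hilbert space $H$. Our standing assumption is:

A) {\it $B:H\to H$ is monotone and twice continuously Fr\'echet
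differentiable, and $B,B',B''$ are bounded on balls. Equation (1.1) is
solvable, and $y$ is its solution of minimal norm.}

Put $F_\ep(u):=B(u)+\ep u-f$, $\ep>0$. The method has a continuous form,
$$
\dot u=-[B'(u)+\ep I]^{-1}F_\ep(u),\quad u(0)=u_0, \eqno{(1.2)}
$$
and a discrete one,
$$
u_{n+1}=u_n-h_n[B'(u_n)+\ep_nI]^{-1}F_{\ep_n}(u_n). \eqno{(1.3)}
$$
Throughout, $h_n$ is an arbitrary fixed sequence with $0<h\le h_n\le1$.

We use two facts from [1]. First, $F_\ep$ has a unique zero $V_\ep$, and
$$
\|V_\ep\|\le\|y\|,\qquad \lim_{\ep\to0}\|V_\ep-y\|=0. \eqno{(1.4)}
$$
Second, (1.2) has a unique solution $u_\ep(t)$ for all $t\ge0$. By the chain
rule,
$$
F_\ep(u_\ep(t))=e^{-t}F_\ep(u_0). \eqno{(1.5)}
$$

In [1] the flow is stopped at $t_\ep=2\log(1/\ep)$, and $\ep_n$ is taken
proportional to the unknown distance $\|u_n-V_{\ep_n}\|$. For affine $B$ no
such care is needed. In that case
$$
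u_\ep(t)=V_\ep+e^{-t}(u_0-V_\ep),\qquad u_{n+1}=(1-h_n)u_n+h_nV_{\ep_n},
$$
so any $t_\ep\to\infty$ and any $\ep_n\to0$ will do. All further restrictions
come from the nonlinearity, and we ask what they are.

{\it How early may the flow (1.2) be stopped, and how fast may $\ep_n$ decay
in (1.3), if only the regularity of $B$ is known?}

Consider the following classes of operators satisfying A). For
$1\le\beta\le2$, the class $\C_\beta$ is defined by
$$
\|B''(u)-B''(v)\|\le M(R)\|u-v\|^{\beta-1},\quad \|u\|,\|v\|\le R,\quad
\forall R>0. \eqno{(1.6)}
$$
So $\C_1$ is the class $C^2_{loc}$ of [1], and $\C_2$ contains the monotone
$C^3_{loc}$ operators. In $\C_\infty$ all derivatives exist and are bounded on
balls. The class $\P_m$ consists of the monotone polynomials
$B(u)=\sum_{j=0}^mB_j(u,\dots,u)$, with bounded $j$-linear maps $B_j$.

Call a stopping rule $t_\ep\ge0$ {\it admissible} for a class if
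$u_\ep(t_\ep)\to y$ as $\ep\to0$, for every $H$, every $B$ in the class, every
$f\in B(H)$ and every $u_0$. Call a nonincreasing positive sequence
$\ep_n\to0$ {\it admissible} if, for all such data, the process (1.3) with
$\kappa\ep_n$ in place of $\ep_n$ converges to $y$ for all sufficiently large
$\kappa$. The factor $\kappa$ adjusts the sequence to the size of the data.
{\it We prove that the following conditions are necessary and sufficient for
admissibility:}
$$
\begin{array}{l|l|l}
\text{class}&\text{stopping rule}&\text{sequence}\\ \hline
\C_\beta,\ 1\le\beta\le2&e^{-t_\ep}=o(\ep)&
 \ep_n-\ep_{n+1}=O(\ep_n^{1+1/\beta})\\
\C_\infty&e^{-t_\ep}=o(\ep)&\ep_n-\ep_{n+1}=O(\ep_n^{3/2})\\
\P_m,\ m=3,5,\dots&e^{-t_\ep}=o(\ep^{m/(m+1)})&
 \ep_n-\ep_{n+1}=O(\ep_n^{3/2})
\end{array}
$$
{\it For the flow, the degree matters and smoothness does not. For the
iterative process, smoothness matters up to the third derivative, and the
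degree does not.}

The process (1.3) with $h_n=1$ goes back to Bakushinskii [2]. Without source
conditions, the classical results assume $\ep_n-\ep_{n+1}=O(\ep_n^2)$. For
example, Hoang and Ramm [3, Lemma 10 and Theorem 11] take
$\ep_n=d_0(d+n)^{-b}$ with $0<b\le1$ and $d_0$ large.

It is known that other second-order methods profit from one more derivative.
Nesterov [4] showed this for convex minimization. For monotone equations in
finite dimensions with Lipschitz $B''$, Antonakopoulos and Wright [5] construct
a nested accelerated method with residual $O(n^{-4})$, up to logarithms, which
is faster than our bound for (1.3). Its inner solver lowers a regularization
parameter like $n^{-2}$, solving a nonlinear model equation at each step. They
also describe concurrent work of Tyurin et al.\ that uses Newton corrections
along a Tikhonov path. The sufficiency in the last column of the table is close
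to these works. Its proof rests on Glaeser's inequality [6] and on the local
norms for monotone operators of Nesterov and Nemirovskii [7, Chapter 7]. A
curvature estimate in such norms is also derived in [5].

The main new results are the necessity in the last column, including the
saturation at $n^{-2}$, and the exact stopping time for polynomials. Section 2
treats the flow and Section 3 the iterative process.

\section{Statement and Proof of the Results for the Flow}

{\bf Theorem 2.1.} {\it a) A stopping rule is admissible for $\C_\beta$, or
for $\C_\infty$, if and only if $e^{-t_\ep}=o(\ep)$.

b) If $B\in\P_m$, then
$$
\|u_\ep(t)-V_\ep\|\le e^{-t}\|u_0-V_\ep\|
+C\ep^{-1/2}e^{-\frac{m+1}{2m}t},\quad t\ge0, \eqno{(2.1)}
$$
with $C$ independent of $\ep$ and $t$. For odd $m\ge3$, a stopping rule is
admissible for $\P_m$ if and only if
$$
e^{-t_\ep}=o(\ep^{m/(m+1)}). \eqno{(2.2)}
$$}

{\bf Proof of Theorem 2.1.} Write $s:=e^{-t}$.

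a) By (1.5) and monotonicity,
$\|u_\ep(t)-V_\ep\|\le s\|F_\ep(u_0)\|/\ep$, as in [1]. This and (1.4) give
the sufficiency. For the necessity take $H=\mathbb R$, $f=0$, $u_0=2$, and a
smooth nondecreasing $B$ with $B=0$ on $(-\infty,1]$ and $B(2)=1$. Here $y=0$.
If $u:=u_\ep(t_\ep)\to0$, then for small $\ep$ equation (1.5) reads
$\ep u=s(1+2\ep)$. Hence $s/\ep\to0$.

b) Fix $\ep$ and put
$$
G(x):=B(V_\ep+x)-B(V_\ep),\quad D(x):=(G(x),x),\quad
W(a,x):=(G(a),x)+(G(x),a).
$$
Let $a:=u_0-V_\ep$ and $z:=u_\ep(t)-V_\ep$. Then (1.5) says that
$\ep(z-sa)=sG(a)-G(z)$. Multiplying by $z-sa$, we obtain
$$
\ep\|z-sa\|^2=sW(a,z)-D(z)-s^2D(a). \eqno{(2.3)}
$$
Since $D\ge0$, Lemma 2.2 below bounds the right-hand side by
$C_ms^{1+1/m}D(a)$. By (1.4), $D(a)$ is bounded uniformly in $\ep$. This
proves (2.1), and with it the sufficiency of (2.2).

{\it Let us prove that (2.2) is necessary.} A single problem, with a
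nonlinearity of rank one, serves for all stopping rules. Let $H=L^2(0,1)$,
$\gamma:=1/(m+1)$, $\ell(x):=x^{\gamma-1/2}$, and
$$
B(u)(x):=xu(x)+(u,\ell)^m\ell(x),\qquad f=0. \eqno{(2.4)}
$$
Since $m$ is odd, $B\in\P_m$, and $y=0$. Choose $u_0$ with $(u_0,\ell)=1$.
Put $u:=u_\ep(t_\ep)$, $s:=e^{-t_\ep}$, $\zeta:=(u,\ell)$ and
$\nu:=s-\zeta^m$. Equation (1.5) gives
$$
u=su_0+\frac{\nu\,\ell}{x+\ep},\qquad \zeta=s+\nu\sigma,\qquad
\sigma:=\int_0^1\frac{x^{2\gamma-1}}{x+\ep}\,dx. \eqno{(2.5)}
$$
As $0<2\gamma<1$, the substitution $x=\ep r$ shows that, for $\ep\le1$,
$$
0<\sigma\le C\ep^{2\gamma-1},\qquad
\|\ell/(x+\ep)\|\ge c\,\ep^{\gamma-1},\quad c>0. \eqno{(2.6)}
$$
Also $\nu\ge0$. Indeed, $\nu<0$ would give $\zeta<s$, so $\zeta^m<s^m\le s$
and $\nu>0$.

Suppose that $u\to0$ as $\ep\to0$. Then $s\le\zeta\to0$. From (2.5) and (2.6)
we get $\nu=o(\ep^{1-\gamma})$, and therefore $\nu\sigma=o(\ep^\gamma)$. Since
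$m\gamma=1-\gamma$,
$$
s=\nu+(s+\nu\sigma)^m\le\nu+2^m(\nu\sigma)^m+2^ms^m
=o(\ep^{1-\gamma})+o(s).
$$
This is (2.2). It remains to prove the lemma, whose constant does not depend
on the operator or on the dimension.

\medskip
{\bf Lemma 2.2.} {\it Let $G$ be a monotone polynomial operator of degree at
most $m$ with $G(0)=0$, and define $D$ and $W$ as above. Then
$$
sW(a,x)-D(x)\le C_m\,s^{1+1/m}D(a),\qquad a,x\in H,\quad 0<s\le1,
\eqno{(2.7)}
$$
where $C_m$ depends only on $m$.}

\medskip
{\bf Proof of Lemma 2.2.} The inequality $(G(a)-G(x),a-x)\ge0$ means that
$$
W(a,x)\le D(a)+D(x). \eqno{(2.8)}
$$
The four numbers $W(\pm a,\pm x)$ add up to zero. Applying (2.8) to three of
them gives a lower bound for the fourth. Hence
$$
|W(a,x)|\le2[D(a)+D(-a)+D(x)+D(-x)]. \eqno{(2.9)}
$$
Below, $c$ and $c_1$ depend only on $m$. The function
$\lambda\mapsto D(\lambda x)$ is a polynomial of degree at most $m+1$. By
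monotonicity, it lies between $0$ and $D(x)$ on $[0,1]$. Its coefficients are
therefore bounded by $cD(x)$, and
$$
D(\lambda x)\le cL^{m+1}D(x),\qquad |\lambda|\le L,\quad L\ge1.
$$
In particular $D(-a)\le cD(a)$. The polynomial $w(\lambda):=W(a,\lambda Lx)$
has degree at most $m$ and vanishes at $0$. By (2.9), it is bounded on
$[-1,1]$ by $c[D(a)+L^{m+1}D(x)]$, and its coefficients obey a bound of the
same form. Taking $\lambda=1/L$, we find
$$
W(a,x)\le c_1[L^{-1}D(a)+L^mD(x)],\qquad L\ge1,
$$
where we may assume $c_1\ge1$. If $c_1s\le1$, the choice $L=(c_1s)^{-1/m}$
gives (2.7) with $C_m=c_1^{1+1/m}$. If $c_1s>1$, then (2.8) gives
$sW(a,x)-D(x)\le D(a)$, and (2.7) holds with the same $C_m$. Lemma 2.2 and
Theorem 2.1 are proved. $\Box$

\medskip
{\bf Remark 2.3.} Let $w_\delta$ solve (1.2) with noisy data $f_\delta$,
$\|f_\delta-f\|\le\delta$. By (1.5) and monotonicity,
$\|w_\delta(t)-u_\ep(t)\|\le\delta/\ep$. So every admissible stopping rule
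gives $w_\delta(t_\ep)\to y$ when $\ep\to0$ and $\delta/\ep\to0$.

\section{Convergent and Divergent Iterative Processes}

In this section $\ep_n>0$ is nonincreasing, $\ep_n\to0$, and $1\le\beta\le2$.
We show that convergence of (1.3) is governed by the condition
$$
\sup_n\frac{\ep_n-\ep_{n+1}}{\ep_n^{1+1/\beta}}<\infty. \eqno{(3.1)}
$$
For $\ep_n=(n+1)^{-b}$ it means that $b\le\beta$.

\medskip
{\bf Theorem 3.1.} {\it If (3.1) holds, then $\ep_n$ is admissible for
$\C_\beta$. Moreover, $\|B(u_n)-f\|=O(\ep_n)$ for each sufficiently large
$\kappa$.}

\medskip
{\bf Proof.} Define a Hilbert norm and a measure of the residual by
$$
|v|_{u,\ep}^2:=\|v\|^2+\ep^{-1}(B'(u)v,v),\qquad
\Lambda(u,\ep):=\sup_{v\ne0}\frac{(F_\ep(u),v)}{|v|_{u,\ep}}.
$$
If $\ep'\le\ep$, then $|v|_{u,\ep'}\ge|v|_{u,\ep}\ge\|v\|$. Hence
$$
\Lambda(u,\ep')\le\Lambda(u,\ep)+(\ep-\ep')\|u\|. \eqno{(3.2)}
$$
Take $R>\max\{\|u_0\|,\|y\|\}$ and $M>M(27R)$, and put
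$$
\rho_n:=\min\{20R,(\ep_n/M)^{1/\beta}\},\qquad
\theta_n:=\ep_n/\ep_{n+1}-1 .
$$
First let $\kappa=1$, and suppose that
$$
\ep_0\ge\max\Big\{M(20R)^\beta,\frac{\|B(u_0)-f\|}R\Big\},\qquad
\theta_n\le\frac{h\rho_{n+1}}{200R}\quad\forall n. \eqno{(3.3)}
$$
We prove by induction that
$$
\|u_n\|\le7R,\qquad \Lambda_n:=\Lambda(u_n,\ep_n)\le\ep_n\rho_n/10.
\eqno{(3.4)}
$$
For $n=0$ we have $\Lambda_0\le\|F_{\ep_0}(u_0)\|\le2R\ep_0=\ep_0\rho_0/10$.
If (3.4) holds for some $n$, then Lemma 3.2 below applies at $u_n$ and gives
$$
\|u_n-V_{\ep_n}\|\le\rho_n/5,\qquad \|u_{n+1}-u_n\|\le\rho_n/10.
\eqno{(3.5)}
$$
By (1.4), $\|u_{n+1}\|\le R+4R+2R=7R$. Next, $\theta_n\le h/10$ and
$\ep_n\rho_n\le(1+\theta_n)^2\ep_{n+1}\rho_{n+1}$. The lemma, (3.2) and (3.3)
yield
$$
\Lambda_{n+1}\le(1-0.6h)\Lambda_n+7R\theta_n\ep_{n+1}
\le\big[(1-0.6h)(1+0.21h)+0.35h\big]\frac{\ep_{n+1}\rho_{n+1}}{10}.
$$
The bracket is at most $1$, which completes the induction.

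By (3.5) and (1.4), $u_n\to y$. Taking $v=F_{\ep_n}(u_n)$ in the definition of
$\Lambda$, we get
$$
\|F_{\ep_n}(u_n)\|\le\Lambda_n(1+\|B'(u_n)\|/\ep_n)^{1/2}
=O(\ep_n^{1/2+1/\beta})=O(\ep_n).
$$
Thus $\|B(u_n)-f\|=O(\ep_n)$.

Now assume only (3.1). Then $\theta_n=O(\ep_{n+1}^{1/\beta})$, so we can fix
$k$ with $\theta_n\le h/10$ for $n\ge k$. Replace $\ep_n$ by $\kappa\ep_n$.
This does not change $\theta_n$. As $\kappa\to\infty$, (1.3) shows that
$u_k\to\prod_{n<k}(1-h_n)u_0$. Hence, for all large $\kappa$, we have
$\|u_k\|<R$, and (3.3) holds for the process started at the index $k$. Theorem
3.1 is thus reduced to the following lemma.

\medskip
{\bf Lemma 3.2.} {\it Let the inequality in (1.6) hold with a constant $M$ in
the closed ball of radius $\rho$ about $u$. Suppose that $M\rho^\beta\le\ep$
and $\Lambda:=\Lambda(u,\ep)\le\ep\rho/10$. Put
$d:=-[B'(u)+\ep I]^{-1}F_\ep(u)$. Then
$$
\|d\|\le\rho/10,\qquad \|u-V_\ep\|\le\rho/5,\qquad
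\Lambda(u+rd,\ep)\le(1-0.6r)\Lambda\quad(0<r\le1).
$$}

{\bf Proof of Lemma 3.2.} We drop the index $\ep$ from $F$ and from the norms.
Let $T(x,v,w):=\ep^{-1}(B''(u)[x,v],w)$. This form is symmetric in $x$ and
$v$. For $\|x\|\le\rho$,
$$
\|B'(u+x)-B'(u)-B''(u)[x,\cdot]\|\le M\|x\|^\beta\le\ep\|x\|/\rho.
\eqno{(3.6)}
$$
For $\|x\|=\rho$, (3.6) and $(B'(u\pm x)v,v)\ge0$ give
$|v|_u^2\pm T(x,v,v)\ge0$. Therefore
$$
|T(x,v,v)|\le\|x\|\,|v|_u^2/\rho\qquad\forall x,v\in H. \eqno{(3.7)}
$$
By (3.6) and (3.7),
$$
|v|_{u+x}^2\ge(1-2\|x\|/\rho)|v|_u^2,\qquad\|x\|\le\rho. \eqno{(3.8)}
$$
Polarization of (3.7) gives
$|T(x,v,w)+T(x,w,v)|\le2\|x\||v|_u|w|_u/\rho$. From the identity
$$
T(x,x,v)=[T(x,x,v)+T(x,v,x)]-T(v,x,x)
$$
we then obtain
$$
|T(x,x,v)|\le3|x|_u^2|v|_u/\rho. \eqno{(3.9)}
$$

Since $\ep|d|_u^2=-(F(u),d)\le\Lambda|d|_u$, we have
$\|d\|\le|d|_u\le\Lambda/\ep\le\rho/10$. Write $F(u+rd)=(1-r)F(u)+K$. By
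Taylor's formula, (3.6) and (3.9),
$$
(K,v)\le\Big(\frac32+\frac12\Big)\frac{\ep r^2|d|_u^2|v|_u}{\rho}
\le\frac r5\Lambda|v|_u .
$$
By (3.8), $|v|_u\le(1-r/5)^{-1/2}|v|_{u+rd}\le(1+r/5)|v|_{u+rd}$. So
$$
\Lambda(u+rd,\ep)\le(1-4r/5)(1+r/5)\Lambda\le(1-0.6r)\Lambda .
$$

Finally, let $x=\lambda(V_\ep-u)$ with $0<\lambda\le1$ and $\|x\|\le\rho/2$.
Monotonicity gives $(F(u+x),x)\le0$. By (3.8),
$$
\frac\ep2|x|_u^2\le\ep\int_0^1|x|_{u+\sigma x}^2\,d\sigma
=(F(u+x)-F(u),x)\le\Lambda|x|_u .
$$
Thus $\|x\|\le\rho/5$. In particular $\|x\|=\rho/2$ cannot occur, so
$\lambda=1$ is allowed, and $\|V_\ep-u\|\le\rho/5$. $\Box$

\medskip
{\bf Theorem 3.3.} {\it If (3.1) fails, then there are $B\in\C_\beta$ in
$H=\ell^2$ and $f\in B(H)$ such that, for every positive integer $\kappa$, the
process (1.3) with parameters $\kappa\ep_n$ and $u_0=0$ is unbounded. If
$\beta=2$, one can take $B\in\P_3$.}

\medskip
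Since $\P_3\subset\P_m\subset\C_\infty\subset\C_2$ for $m\ge3$, Theorems 3.1
and 3.3 give the whole last column of the table.

\medskip
{\bf Proof.} We build a chain of scalar equations. A large drop of $\ep_n$
makes the first one overshoot, and each equation passes a larger disturbance
to the next. Define an odd function $\psi$ and an even function $g$ by
$$
\psi(0)=g(0)=0,\quad \psi'(x)=(1+x^2)^{\beta/2},\quad
g'(x)=x(1+x^2)^{(\beta-2)/4}.
$$
For $\beta=2$ these are $x+x^3/3$ and $x^2/2$. For
$X=(X^0,\dots,X^J)\in\mathbb R^{J+1}$ put
$$
Q(X):=\big(X^0,\ \psi(X^1)-X^0,\ \psi(X^2)-g(X^1),\ \dots,\
\psi(X^J)-g(X^{J-1})\big). \eqno{(3.10)}
$$
The matrix $Q'(X)$ is lower bidiagonal. Its diagonal entries $a_j$ are at
least $1$. The entry $c_j$ below $a_j$ satisfies $c_j^2\le a_j$, because
$g'^2\le\psi'$. Hence
$|c_jv_jv_{j+1}|\le\frac12(a_jv_j^2+a_{j+1}v_{j+1}^2)$, and $Q$ is monotone.

The functions $g''$ and $g'''$ are bounded, $\psi''$ is bounded if $\beta=1$,
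and $|\psi'''(x)|\le c(1+|x|)^{\beta-2}$. So $\psi''$ and $g''$ are H\"older
with exponent $\beta-1$ on $\mathbb R$. With $c$ independent of $J$, we have
$Q(0)=0$ and
$$
\|Q'(0)\|\le2,\quad\|Q''(0)\|\le1,\quad
\|Q''(X)-Q''(\tilde X)\|\le c\|X-\tilde X\|^{\beta-1}. \eqno{(3.11)}
$$
The main step is the following lemma, proved below.

\medskip
{\bf Lemma 3.4.} {\it Let $0<\mu<1$. There are numbers
$\Gamma_*=\Gamma_*(\beta,h)$ and $Z_*=Z_*(\beta,h,\mu)$ with the following
property. Let $\tau_k>0$ be nonincreasing, and suppose that for some $n$ and
$Z$
$$
\tau_n=1,\qquad Z\ge Z_*,\qquad \mu^2Z(1-\tau_{n+1})\ge8\Gamma_*.
\eqno{(3.12)}
$$
Then there are $J$ and $Y\in\mathbb R^{J+1}$, $\|Y\|\le\mu^2Z$, such that the
process (1.3) for the equation $Q(X)=Q(Y)$, with parameters $\tau_k$ and
$X_0=0$, satisfies $\sup_k\|X_k\|>Z$.}

\medskip
Given $\mu$ and $\kappa$, put
$$
\tau_k:=\ep_k/\ep_n,\qquad \rho:=(\kappa\ep_n/\mu)^{1/\beta},\qquad
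Z:=1/(\mu\rho).
$$
Then $Z(1-\tau_{n+1})$ is a fixed positive multiple of the quotient in (3.1).
Since (3.1) fails, we can choose $n$ so that $\rho\le1$ and (3.12) holds. With
$J$ and $Y$ from the lemma, let
$$
b(x):=\mu\rho^{1+\beta}Q(x/\rho),\qquad \bar x:=\rho Y,\qquad
\|\bar x\|\le\mu .
$$
As $\mu\rho^\beta=\kappa\ep_n$, the iterates for $b(x)=b(\bar x)$ with
parameters $\kappa\ep_k$, started at $0$, are $\rho X_k$. One of them has norm
greater than $1/\mu$. By (3.11), $b(0)=0$, $\|b'(0)\|\le2\mu$,
$\|b''(0)\|\le\mu$, and the H\"older constant of $b''$ is at most $c\mu$.

Let $\mu_i:=2^{-i}$, and let $\kappa_i$ take every positive integer value
infinitely often. Construct $b_i$ and $\bar x_i$ for each pair
$(\mu_i,\kappa_i)$. On the orthogonal sum of the corresponding spaces put
$B:=\bigoplus b_i$ and $f:=B(\bigoplus\bar x_i)$. The series for $B,B',B''$
converge uniformly on balls, and $B\in\C_\beta$. For $\beta=2$ the $b_i$ are
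cubic, with homogeneous parts of norm $O(\mu_i)$, so $B\in\P_3$. The process
(1.3) acts on each block separately. Thus $\sup_k\|u_k\|>2^i$ whenever
$\kappa_i=\kappa$, and Theorem 3.3 follows from the lemma.

\medskip
{\bf Proof of Lemma 3.4.} We choose the right-hand side
$Q(Y)=(\varphi_0,\dots,\varphi_J)$ one component at a time, starting with
$\varphi_0:=\mu^2Z/2$. Since $Q$ is triangular, adding a coordinate does not
change the iterates of the earlier ones.

For $j\ge1$, the sequence $x_k=X_k^j$ satisfies
$$
x_0=0,\quad x_{k+1}=x_k+h_kd_k,\quad
d_k=\frac{\varphi+p_k-\psi(x_k)-\tau_kx_k}{\psi'(x_k)+\tau_k},
\eqno{(3.13)}
$$
with $\varphi=\varphi_j$ and an input $p=p^j$ coming from the previous
coordinate. The first input is $p_k^1=\varphi_0/(1+\tau_k)$. The input
$p^{j+1}$ is the output of (3.13), defined as
$$
\tilde p_k:=g(x_k)+g'(x_k)d_k .
$$
Put $\Gamma(p):=\sup_{k\ge n}|p_{k+1}-p_k|$ and $q:=1+\beta/2$.

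{\it Claim. There is $\Gamma_*(\beta,h)\ge1$ such that, if
$S:=\sup_k|p_k|<\infty$ and $\Gamma:=\Gamma(p)\ge\Gamma_*$, then
$\Gamma(\tilde p)\ge2\Gamma$ for some $\varphi\in[-S,S]$.}

For $x\ge0$ we have $\psi(x)\le x\psi'(x)$. So if $x_k\ge0$ and
$\varphi+p_k\ge0$, then $d_k\ge-x_k$ and $x_{k+1}\ge0$. The same holds with
all these inequalities reversed. The functions $x_k(\varphi)$ are continuous,
and it follows that $x_k(-S)\le0\le x_k(S)$ for all $k$.

Choose $i\ge n$ with $|p_{i+1}-p_i|\ge\Gamma/2$. Changing the signs of $x$,
$\varphi$ and $p$ preserves (3.13) and $\tilde p$, so we may assume
$p_{i+1}>p_i$. Let $\bar\varphi:=-(p_i+p_{i+1})/2$. If
$x_i(\bar\varphi)\ge0$, then $x_i$ vanishes at some
$\varphi\in[-S,\bar\varphi]$, and there $\varphi+p_i\le-\Gamma/4$. If
$x_i(\bar\varphi)<0$, then $x_{i+1}(\bar\varphi)\le0$, because
$\bar\varphi+p_i<0$. In this case $x_{i+1}$ vanishes at some
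$\varphi\in[\bar\varphi,S]$, and there $\varphi+p_{i+1}\ge\Gamma/4$. In both
cases we have found $\varphi\in[-S,S]$ and $k\ge n$ with
$$
x_k=0,\qquad|\varphi+p_k|\ge\Gamma/4 .
$$

Then $\tilde p_k=0$ and $\xi:=x_{k+1}=h_k(\varphi+p_k)/(1+\tau_k)$. Since
$\tau_{k+1}\le\tau_k\le1$,
$$
|\xi|\ge h\Gamma/8,\qquad
|\varphi+p_{k+1}|\le|\varphi+p_k|+\Gamma\le10|\xi|/h .
$$
As $|\xi|\to\infty$,
$$
\psi'(\xi)\sim|\xi|^\beta,\quad \psi(\xi)\sim\frac{\xi|\xi|^\beta}{1+\beta},
\quad \xi g'(\xi)\sim|\xi|^q,\quad g(\xi)\sim\frac{|\xi|^q}q .
$$
Therefore
$$
d_{k+1}=-\frac{\xi}{1+\beta}(1+o(1)),\qquad
\tilde p_{k+1}=\Big(\frac1q-\frac1{1+\beta}+o(1)\Big)|\xi|^q,
$$
where the terms $o(1)$ tend to zero at a rate depending only on $\beta$ and
$h$. Since $1<q<1+\beta$ and $|\xi|\ge h\Gamma/8$, we get
$\tilde p_{k+1}-\tilde p_k\ge2\Gamma$ if $\Gamma_*$ is large enough. The claim
is proved.

Let $Z_*\ge2$. We have $\sup_k|p_k^1|\le Z$, and by (3.12),
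$$
\Gamma(p^1)\ge p^1_{n+1}-p^1_n\ge\varphi_0(1-\tau_{n+1})/4\ge\Gamma_* .
$$
So the following holds for $j=1$:
$$
\sup_k|p_k^j|\le3Z^q/h,\qquad\Gamma(p^j)\ge2^{j-1}\Gamma_*. \eqno{(3.14)}
$$
Given (3.14), choose $\varphi_j$ by the claim. If $\sup_k|X_k^j|>Z$, stop and
set $J:=j$. Otherwise $|d_k|\le2Z/h$ for all $k$. Since $|g(x)|\le|x|^q$ and
$|g'(x)|\le|x|^{q-1}$, (3.14) then holds for $j+1$. But (3.14) implies
$2^{j-1}\le6Z^q/h$. Hence the construction stops, with $J=O(\log Z)$.

It remains to estimate $Y$. We have $Y^0=\varphi_0$,
$\psi(Y^1)=\varphi_1+Y^0$, and $\psi(Y^j)=\varphi_j+g(Y^{j-1})$ for $j\ge2$,
where $|\varphi_j|\le3Z^q/h$. If $|Y^{j-1}|\le Z$, then
$|\psi(Y^j)|\le4Z^q/h$. Also $|\psi(x)|\ge|x|^{1+\beta}/3$ and
$q/(1+\beta)\le3/4$. By induction, for large $Z$,
$$
|Y^j|\le(12/h)^{1/2}Z^{3/4}\le Z,\qquad1\le j\le J .
$$
Thus $\|Y\|\le\mu^2Z/2+O(Z^{3/4}\sqrt{\log Z})\le\mu^2Z$ if $Z_*$ is large
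enough. $\Box$

\medskip
{\bf Remark 3.5.} The operator of Theorem 3.3 acts in infinite dimensions and
is not a gradient. The theorem does not decide whether faster sequences are
admissible for gradients, or when $h_n\to0$.

\medskip
{\it In conclusion we give an explicit sequence with the fastest admissible
order of decay.} Take $R$ and $M$ as in the proof of Theorem 3.1, with $M$ so
large that $M(20R)^\beta R\ge\|B(u_0)-f\|$, and let
$$
\ep_n=M(20R)^\beta(1+hn/30)^{-\beta}. \eqno{(3.15)}
$$
With $k:=n+30/h$ we have
$\theta_n\le(2k+1)/k^2\le3/(k+1)=h\rho_{n+1}/(200R)$. So (3.3) holds,
$u_n\to y$, and $\|B(u_n)-f\|=O(n^{-\beta})$.

\end{document}
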